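# Treating by Neural Fragility: Sharp Bounds on the Number of Nodes Needed to Stabilize a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Surgery and neuromodulation for drug-resistant epilepsy act on a small part of a brain network in order to stabilize all of it. Neural fragility has been proposed as a guide to that part. However, fragility measures how easily a node can destabilize a linear system, and this does not by itself say which nodes can stabilize it. We prove that the fragility map controls a sufficient treatment. Let $\|A\|\le1$, and let $f_k$ be the fragility of node $k$ at radius $1+h$. We construct a random attenuation of nodes that always achieves stability margin $h/3$ and that touches node $k$ with probability at most $Ch/f_k$. The constant is universal, the bound is optimal up to this constant, and the network may be directed, signed and non-normal. The result extends to estimated systems, mildly unstable systems and systems with transient growth. Complete resection obeys a different sharp law: the margin is of order $h^2$, and the probability is of order $(h/f_k)^2\log(2f_k/h)$.

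## 1 Introduction

The epileptogenic zone is defined by the effect of an intervention: it is the tissue that must be removed or disconnected for seizures to stop [1]. A marker of this zone should therefore come with two assurances. Treatment guided by the marker should work, and it should spare most of the brain when the marker is concentrated.

Neural fragility is the norm of the smallest change to one node's connections that moves an eigenvalue of a linear network model to a prescribed radius [2, 3]. It predicted surgical outcomes in a retrospective study of 91 patients [4], and feedback control of a fragile network has been studied in simulation [5]. Li and Huynh [6] began an analysis of the marker by bounding it through the resolvent, for systems with $\|A\|<1$ and for their noisy estimates. To our knowledge, neither assurance has been proved, even within the linear model.

Work on network control covers neighboring problems. Eigenvalue sensitivities rank nodes by their effect on one mode [7, 8]. There are guarantees for deleting or damping nodes of undirected graphs and of positive systems [9, 10], where monotonicity is available. Brain network models have connections of both signs and many oscillatory modes, and damping a node can make them less stable. The closest general result is that of Siami, Olshevsky and Jadbabaie [11], who use spectral sparsification to approximate the controllability Gramian with few actuators. Their active set changes over time, whereas a resection or an implant is fixed.

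We show that reciprocal fragility bounds, node by node, the probability of being included in a fixed stabilizing treatment. We determine the optimal bound for both attenuation and resection. Neither bound depends on the number of nodes. For nonnegative or symmetric networks we also prove a converse.

Our sampling procedures adapt the randomized barrier method of Lee and Sun [13] and Cohen, Musco and Pachocki [14], which descends from Batson, Spielman and Srivastava [12]. The deletion procedure is a form of restricted invertibility [15, 16]. Selection for several matrices, or for matrices of higher rank, is studied in [17–19], and our replacement of a maximum by an $\ell_q$ norm has a counterpart in [19]. The contribution here is the pair of treatment laws. The main difficulty is that one set of nodes must work at every frequency. We overcome it, without a logarithmic loss in the attenuation law, by decomposing the resolvent over dyadic radii and weighting each node according to its own fragility.

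## 2 Preliminaries

### 2.1 Notation

The network is $x(t+1)=Ax(t)$ with $A\in M_n(\mathbb R)$. Norms are Euclidean or operator norms unless marked otherwise. A *contraction* is a matrix with $\|A\|\le1$. We write $\rho(A)$ for the spectral radius, $\nu(A)=\max_{\|v\|=1}|v^*Av|$ for the numerical radius, and $R(z)=(zI-A)^{-1}$. The principal submatrix on a set $T$ is $A_T$. The letters $C,c$ denote positive universal constants. All proofs of new results are in the Appendix.

### 2.2 From Neural Fragility to Treatment

Fix $h\in(0,1]$ and put $r=1+h$. Assume that $\rho(A)<r$.

**Definition 2.1 (Fragility and score).** The *fragility* $f_k$ is the least norm of a vector $\Gamma\in\mathbb C^n$ such that $A+e_k\Gamma^T$ or $A+\Gamma e_k^T$ has an eigenvalue of modulus $r$. The *score* of node $k$ is $s_k=h/f_k$.

Easily destabilized nodes have high scores. The literature usually requires $\Gamma$ to be real. Lemma 5 shows that, for contractions, this changes $f_k$ by a factor of at most 4.

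**Definition 2.2 (Treatment).** A *treatment* is a diagonal matrix $G$ with gains $g_k\in[0,1]$. It replaces $A$ by $GA$, and its *treated set* is $S=\{k:g_k<1\}$. It is a *resection* if every gain is 0 or 1. It is *stabilizing* if $\rho(GA)<1$. It has *margin* $\mu>0$ if
$$\rho\big(G(A+E)\big)<1\qquad\text{for every complex }E\text{ with }\|E\|<\mu .$$

A margin protects against all small changes of connectivity, including those that involve many nodes.

### 2.3 Prior Results

Since $\det(zI-A-e_k\Gamma^T)=\det(zI-A)\,(1-\Gamma^TR(z)e_k)$, fragility is computed from the resolvent, as in [2, 6]:
$$\frac1{f_k}=\max_{|z|=r}\ \max\big\{\|R(z)e_k\|,\ \|R(z)^*e_k\|\big\}.\tag{1}$$
By the maximum principle, both norms are at most $1/f_k$ for all $|z|\ge r$. The mean of $zR(z)_{kk}$ on $|z|=r$ is 1, so $f_k\le r$ and $s_k\ge h/2$. For a contraction, $\|R(z)\|\le1/h$ on this circle, so $s_k\le1$.

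We also use the Sherman–Morrison formula. Let $B\succ0$, $W=V^*B^{-1}V$ and $v_i=Ve_i$. Then $B+\xi v_iv_i^*\succ0$ exactly when $1+\xi W_{ii}>0$, and this update replaces $W$ by
$$W'=W-\frac{\xi}{1+\xi W_{ii}}\,We_ie_i^*W .\tag{2}$$
When $V=I$, the limit $\xi=\infty$ gives the inverse of $B$ with row and column $i$ deleted, padded with zeros.

## 3 Results

### 3.1 Neural fragility controls a sufficient treatment

Our main result allows transient growth and mild instability. Its hypothesis is that, for some $K\ge1$,
$$\|A^m\|\le K(1+h/2)^m\qquad\text{for all }m\ge0.\tag{H}$$
Every contraction satisfies (H) with $K=1$.

**Theorem 1 (Attenuation law).** *Assume (H). There is a random treatment with gains in $[1/3,1]$ such that every outcome has margin $h/(3K)$, and*
$$\mathbb P(k\in S)\le CK^C\,\frac h{f_k}\qquad\text{for every node }k.$$
*It can be sampled in $O(Kn^3/h)$ arithmetic operations.*

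In particular, every contraction can be given margin $h/3$ by treating at most $C\sum_ks_k$ nodes. The bound on each node also controls where the treatment lies. If treating node $k$ has any cost $c_k\ge0$, some outcome has total cost at most $C\sum_kc_ks_k$. Any region whose scores sum to less than $1/C$ can be spared entirely.

When nodes can only be removed, the law changes.

**Theorem 2 (Resection law).** *Assume $\|A\|\le1$. There is a random set $S$ such that every outcome satisfies $\nu(A_{S^c})\le1-h^2/4$, and*
$$\mathbb P(k\in S)\le 9\,s_k^2\log\frac5{s_k^2}\qquad\text{for every node }k.$$
*Resecting $S$, or any set containing $S$, has margin $h^2/4$.*

### 3.2 Theoretical Analysis of the Treatment Laws

#### 3.2.1 Lower bounds on the size of a treatment

**Theorem 3 (Sharpness).**

*(a) For $s\in[h,1]$ and $n\ge s^{-2}$, there is a contraction with all $s_k\le\sqrt2\,s$ for which every treatment with margin $h/3$ has $|S|\ge sn/3$.*

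*(b) For every $h$, there are arbitrarily large networks satisfying (H) with $K=4/h$ and all $s_k\le3h$, for which every stabilizing treatment has $|S|\ge cn$.*

*(c) For $m\ge1$ and $h\le2^{1-m}$, there is a contraction on $n=2^{2m+1}$ nodes with all $s_k^2\le14/n$, for which every stabilizing treatment has $|S|\ge m$.*

*(d) For odd $n$ and $h\le1/n$, there is an orthogonal matrix with all $s_k^2\le C/n$, for which no resection that spares a node has margin above $n^2h^2/8$.*

*(e) For every $h$, there are arbitrarily large networks with $\sup_m\|A^m\|\le4$ and all $s_k\le9h$, for which no resection of at most $n/2$ nodes is stabilizing.*

Part (a) shows that Theorem 1 has the right order at every score level. Part (b) shows that its constant must grow at least linearly in $K$. Parts (c) and (d) show that the logarithm and the quadratic margin in Theorem 2 are necessary. Part (e) shows that Theorem 2 does not extend to hypothesis (H). On those networks, attenuating an $O(h)$ fraction of the nodes succeeds, while every resection of up to half of them fails.

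For two classes of networks, small scores are also necessary for a small treatment.

**Theorem 4 (Converse).** *Let $A$ be a contraction that is entrywise nonnegative or symmetric. Every treatment with margin $\mu$ satisfies*
$$|S|\ \ge\ \frac12\sum_ks_k^2-\frac{nh^2}{\mu^2}.$$
*Consequently, for any family of such networks, of arbitrary sizes, the following are equivalent.*

1. *The mean score $\frac1n\sum_ks_k$ tends to 0 as $h\to0$, uniformly over the family.*
2. *For every $\delta>0$ there is $\mu>0$ such that every member has a resection of at most $\delta n$ nodes with margin $\mu$.*
3. *Statement 2 holds with general treatments in place of resections.*

#### 3.2.2 Bounds from the quantities computed in practice

**When perturbations are real.** Let $f_k^{\mathbb R}$ be the fragility defined with $\Gamma\in\mathbb R^n$.

**Lemma 5.** *If $\|A\|\le r$ and $\rho(A)<r$, then $f_k\le f_k^{\mathbb R}\le4f_k$.*

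All our bounds for contractions therefore hold for real fragility, with different constants.

**When only the fragility map is known.** The procedures above use the matrix $A$. At the price of a logarithm, the scores alone suffice for resection.

**Corollary 6.** *Assume $\|A\|\le1$ and $\delta\in(0,1)$. Resect each node independently with probability $\min\{1,\,9s_k^2\log(7n/(h\delta))\}$. With probability at least $1-\delta$, this resection has margin $h^2/4$.*

**When the linear system is estimated.** Here we take a noisy estimate $\hat A$, as in [6].

**Corollary 7.** *Assume $\|A\|\le1$ and $\|\hat A-A\|\le h/6$. The treatment of Theorem 1, designed from $\hat A$, always has margin $h/6$ for $A$. It satisfies $\mathbb P(k\in S)\le Cs_k$, where $s_k$ is the score in the true system.*

## 4 Discussion

Within the linear model, neural fragility has a precise therapeutic meaning. A constant multiple of the score map dominates the inclusion probabilities of a treatment that always succeeds, and no function of the score of smaller order does so.

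The scores should be used as sampling weights, because ranking by score can be very wasteful. Take two disconnected averaging networks, on $M$ and $M+1$ nodes, and let $h=M^{-1/2}$. Every node of the first outranks every node of the second. Resection in order of score thus needs more than $M$ nodes, while Theorem 2 needs $O(\log M)$.

The constant in Theorem 1 is not optimized, and the best exponent of $K$ remains open. The converse is proved only for nonnegative or symmetric networks. All results concern one fully observed linear system, so they do not establish clinical efficacy. Unrecorded regions and changes of $A$ between time windows are natural next questions.

## A Appendix

### A.1 Two sampling lemmas

**Lemma A (One update).** *Let $W\succeq0$ and $q\ge1$. Let $\xi$ be random with $1+\xi W_{ii}>0$, where $\xi=\infty$ is allowed if $W_{ii}>0$. If $\mathbb E(1+\xi W_{ii})^{-q}\le1$, then the matrix (2) satisfies $\mathbb E(W'_{kk})^q\le (W_{kk})^q$ for every $k$.*

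*Proof.* If $W_{ii}W_{kk}=0$, then $W_{ik}=0$ and the entry is unchanged. Otherwise $\theta=|W_{ik}|^2/(W_{ii}W_{kk})$ lies in $[0,1]$, and
$$W'_{kk}=W_{kk}\Big(1-\theta+\frac{\theta}{1+\xi W_{ii}}\Big).$$
Apply convexity of $x\mapsto x^q$ and take expectations. ∎

The next lemma is a fourth-moment version of the online barrier sampler of [14].

**Lemma B (Common weights).** *Let $V_1,\dots,V_N$ be complex matrices with $n$ columns and norm at most 1, and let $\epsilon\in(0,1]$. There is a random $Y=\operatorname{diag}(y_k)\succeq0$ such that every outcome satisfies $\|V_j(Y-I)V_j^*\|\le\epsilon$ for all $j$, and*
$$\mathbb P(y_k\ne0)\le60\,\epsilon^{-2}\,\big\|(\|V_je_k\|^2)_j\big\|_{\ell_4}.$$

*Proof.* Put $\beta=\epsilon/2$. For each $j$ and each sign, start with $B_j^\pm=\beta I$ and maintain $W_j^\pm=V_j^*(B_j^\pm)^{-1}V_j$. At step $i=1,\dots,n$, let
$$a_i=\max_{j,\pm}(W_j^\pm)_{ii},\qquad p_i=\min\{1,12a_i/\beta\}.$$
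Set $y_i=1/p_i$ with probability $p_i$, and $y_i=0$ otherwise. Add $\xi V_je_ie_i^*V_j^*$ to $B_j^\pm$, where $\xi=\beta\pm(y_i-1)$.

We check the hypotheses of Lemma A with $q=4$, conditionally on the past, for each $W=W_j^\pm$. They are clear if $p_i\in\{0,1\}$. Otherwise write
$$1+\xi W_{ii}=(1+\beta W_{ii})(1+u),\qquad u=\pm\frac{(y_i-1)W_{ii}}{1+\beta W_{ii}}.$$
Then $\mathbb Eu=0$, $|u|\le W_{ii}/p_i\le1/24$, and $\mathbb Eu^2\le W_{ii}^2/p_i\le\beta W_{ii}/12$. In particular, positive definiteness is preserved. Taylor's theorem gives $(1+u)^{-4}\le1-4u+13u^2$ in this range. Hence
$$\mathbb E(1+u)^{-4}\le1+2\beta W_{ii}\le(1+\beta W_{ii})^4,$$
as required.

It follows that $\sum_{j,\pm}((W_j^\pm)_{kk})^4$ is a supermartingale. Therefore
$$\mathbb Ea_k\le2^{1/4}\beta^{-1}\big\|(\|V_je_k\|^2)_j\big\|_{\ell_4},$$
which gives the probability bound. At the end, $\beta I+\beta V_jV_j^*\pm V_j(Y-I)V_j^*\succ0$, which gives the norm bound. ∎

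### A.2 Proof of Theorem 1 (Attenuation law)

The uniform gain $1/r$ is stabilizing but treats every node. We replace it by a sparse treatment with nearly the same resolvent.

In this proof, $\lesssim$ hides a factor $CK^C$. This factor does not depend on $n$, on $h$, or on a parameter $\epsilon\in(0,1]$ chosen in Step 4.

**Step 1: resolvent estimates.** For $t\ge h$ and $|w|\le1$, let
$$F_t(w)=\big((1+t)I-wA\big)^{-1}=\sum_{m\ge0}(1+t)^{-m-1}w^mA^m .$$
These matrices commute, and (H) gives $\|F_t\|\le2K/t$ and $\|AF_t\|\le3K/t$. If $|w-w'|\le t/(3K)$, then
$$F_t(w)=XF_t(w')=F_t(w')X,\qquad X=I+(w-w')AF_t(w),\qquad\|X\|\le2.\tag{3}$$

Divide the unit circle into $\lceil6\pi K/t\rceil\le10K(2+t)/t$ equal arcs. Let $\mathcal N_t$ consist of their midpoints. By Parseval's identity and (H), the mean of $\|F_t(w)e_k\|^2$ on the circle is at most
$$\frac{K^2}{(1+t)^2-(1+h/2)^2}\le\frac{2K^2}{t(2+t)}.$$
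With (3), this gives $\sum_{w\in\mathcal N_t}\|tF_t(w)e_k\|^2\le80K^3$. Each term is at most $4K^2$. By (1) and the maximum principle, it is also at most $(t/f_k)^2$. Interpolating between the sum and the maximum,
$$\big\|(\|tF_t(w)e_k\|^2)_{w\in\mathcal N_t}\big\|_{\ell_4}\lesssim\min\{1,t/f_k\}^{3/2}.\tag{4}$$
The same argument applies to $F_t(w)^*$.

**Step 2: sampling.** Put $\tau=h/\epsilon$ and $\mathcal T=\{\tau,2\tau,4\tau,\dots,t_*\}$, where $t_*$ is the first term that is at least 1. For $t\in\mathcal T$, define
$$\theta_{tk}=\min\{t/f_k,\ f_k/t\}^{1/4},\qquad\Omega_t=\operatorname{diag}\big((1+\epsilon\theta_{tk}t/h)^{-1/2}\big)_k .$$
Summing two geometric series gives $\sum_t\theta_{tk}\le13$. Consider the following matrices, all of norm at most $3K$:

- (i) the matrix $\sqrt h\,I$;
- (ii) the stacked matrices $\begin{pmatrix}hF_h(w)^*\\ \tau F_\tau(w)\end{pmatrix}$, for $w\in\mathcal N_h$;
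- (iii) the matrices $tF_t(w)\Omega_t$ and $tF_t(w)^*\Omega_t$, for $t\in\mathcal T$ and $w\in\mathcal N_t$.

We bound the $\ell_4$ norm of the squared lengths of their $k$th columns. Family (i) contributes $h\le2s_k$. The identity $F_\tau=(I-(\tau-h)F_\tau)F_h$ gives $\|F_\tau e_k\|\lesssim\|F_he_k\|$. So, by (4), family (ii) contributes $\lesssim\epsilon^{-2}s_k$. At scale $t$, family (iii) contributes
$$\lesssim\frac{h}{\epsilon\theta_{tk}t}\min\{1,t/f_k\}^{3/2}=\frac{s_k}{\epsilon\theta_{tk}}\min\Big\{\frac{f_k}t,\Big(\frac t{f_k}\Big)^{1/2}\Big\}\le\frac{s_k\theta_{tk}}\epsilon .$$
The sum over all scales is $\lesssim s_k/\epsilon$.

Apply Lemma B to all these matrices divided by $3K$. We obtain $Y$ with
$$\mathbb P(y_k\neq0)\lesssim\epsilon^{-4}s_k.\tag{5}$$
The treatment is $G=(I+hY)^{-1}$, so $S=\{k:y_k\ne0\}$.

Put $\Xi=h(Y-I)$ and $Q=|\Xi|^{1/2}$. Then $\Xi=QJQ$ for a diagonal sign matrix $J$, and $Q^2\preceq h(Y+I)$. Every matrix $V$ in the three families therefore satisfies
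$$\|V\Xi V^*\|\lesssim\epsilon h,\qquad\|VQ\|^2\lesssim h.\tag{6}$$

**Step 3: bounds at every frequency.** Family (i) gives $\|\Xi\|\lesssim\epsilon$. Taking blocks of (6) for family (ii) gives
$$\|\tau F_\tau\Xi F_h\|\lesssim\epsilon,\qquad\|QF_h\|\lesssim h^{-1/2},\qquad\|\tau F_\tau Q\|\lesssim h^{1/2}.\tag{7}$$
These hold on $\mathcal N_h$, and hence on the whole unit circle by (3).

Since $Q$ and $\Omega_t$ commute, family (iii) and (3) give, for every $|w|=1$ and every vector $v$,
$$t\|F_tQv\|^2+t\|F_t^*Qv\|^2\lesssim\frac ht\|\Omega_t^{-1}v\|^2=\sum_k\Big(\frac ht+\epsilon\theta_{tk}\Big)|v_k|^2 .$$
The right side, summed over $t\in\mathcal T$, is at most $15\epsilon\|v\|^2$. The identity $F_t-F_{2t}=tF_tF_{2t}$ telescopes to
$$F_\tau=F_{t_*}+\sum_{t\in\mathcal T,\ t<t_*}tF_tF_{2t}.$$
For unit vectors $v,v'$, the Cauchy–Schwarz inequality now yields
$$|v'^*QF_\tau Qv|\le2K\|\Xi\|+\sum_{t<t_*}t\,\|F_t^*Qv'\|\,\|F_{2t}Qv\|\lesssim\epsilon .$$
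Thus
$$\|QF_\tau Q\|\lesssim\epsilon.\tag{8}$$
The matrices in (7) and (8) are analytic in $w$, so these bounds extend to $|w|\le1$.

**Step 4: the margin.** Fix $|w|\le1$, and suppose that $(G^{-1}-wA)v=b$. We have $G^{-1}-wA=F_h^{-1}+\Xi$ and $F_h=F_\tau+(\tau-h)F_hF_\tau$. Therefore
$$v=F_hb'-F_\tau\Xi v,\qquad b'=b-(\tau-h)F_\tau\Xi v.\tag{9}$$
Put $\alpha=\|\tau F_\tau\Xi v\|$ and $\gamma=\sqrt h\,\|Qv\|$, so that $\|b'\|\le\|b\|+\alpha$. Apply $\sqrt h\,Q$ and $\tau F_\tau\Xi$ to the first equation of (9). Using $\Xi=QJQ$, (7) and (8), we get
$$\gamma\lesssim\|b\|+\alpha+\epsilon\gamma,\qquad\alpha\lesssim\epsilon\,(\|b\|+\alpha+\gamma).$$

Choose $\epsilon=1/(C'K^{C'})$ with a sufficiently large universal $C'$. The first inequality becomes $\gamma\lesssim\|b\|+\alpha$, and the second then gives $\alpha\le\|b\|/4$. By (9),
$$\|v\|\le\frac{2K}h\cdot\frac54\|b\|+\frac{\|b\|}{4h}\le\frac{3K}h\|b\| .$$
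Hence $G^{-1}-w(A+E)$ is invertible whenever $|w|\le1$ and $\|E\|<h/(3K)$. This says that $\rho(G(A+E))<1$.

The probability bound is (5). Our choice of $\epsilon$ also ensures $\|\Xi\|\le1$, so $hy_k\le2$ and $g_k\ge1/3$.

Finally, there are $O(K/h)$ matrices, and each needs $n$ updates of the form (2). The proof is unchanged if $f_k$ is replaced by any number in $[f_k/2,f_k]$. By (3), such a number can be computed on $\mathcal N_h$. The total cost is $O(Kn^3/h)$. ∎

### A.3 Proofs of Theorem 2 (Resection law) and Corollary 6

We first record a discrete Parseval bound. Let $A$ be a complex contraction, and let $\zeta$ run over the $N$th roots of unity. Grouping the Neumann series modulo $N$ gives $R(r\zeta)e_k=\sum_{m=0}^{N-1}\zeta^{-m-1}c_m$, where $\|c_m\|\le r^{-m-1}/(1-r^{-N})$. Hence
$$h^2\sum_\zeta\|R(r\zeta)e_k\|^2\le\frac{Nh^2}{r^2-1}\Big(1+\frac2{r^N-1}\Big)\le1+\frac{Nh}2 .\tag{10}$$

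Take $N=\lceil6/h\rceil\le7/h$ and $\eta=h^2/(2r)\in[h^2/4,\,1/4]$. Define
$$H_\zeta=(1+\eta)I-\tfrac12(\bar\zeta A+\zeta A^*)\succ0 .$$
Since $AA^*\preceq I$ and $2r(1+\eta)=r^2+1$, we have $(r\zeta I-A)(r\zeta I-A)^*\preceq2rH_\zeta$. Inverting gives
$$\eta\,(H_\zeta^{-1})_{kk}\le h^2\|R(r\zeta)e_k\|^2 .$$
These numbers are at most $s_k^2$, and by (10) their sum over $\zeta$ is at most 5. With $q_k=\log(5/s_k^2)>1$, it follows that
$$\big\|(\eta(H_\zeta^{-1})_{kk})_\zeta\big\|_{\ell_{q_k}}\le s_k^2\,(5/s_k^2)^{1/q_k}=e\,s_k^2.\tag{11}$$

**The procedure.** Number the nodes so that $q_1\ge\dots\ge q_n$. Start with $B_\zeta=H_\zeta$, and let $W_\zeta$ be the current inverse, padded with zeros at deleted nodes. At step $i$, put $a_i=3\eta\max_\zeta(W_\zeta)_{ii}$.

- With probability $(1-a_i)_+^{q_i}$, keep node $i$ and subtract $3\eta$ from entry $(i,i)$ of every $B_\zeta$.
- Otherwise, put $i$ in $S$ and delete row and column $i$ of every $B_\zeta$.

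These are the updates (2) with $\xi=-3\eta$ and $\xi=\infty$. A node is kept only if $a_i<1$, so all the matrices stay positive definite.

**The probabilities.** Let $i<k$, and condition on the past. If $a_i\ge1$, then $\xi=\infty$ and Lemma A applies. If $a_i<1$, then
$$\mathbb E\big(1+\xi(W_\zeta)_{ii}\big)^{-q_k}\le(1-a_i)^{q_i-q_k}\le1,$$
and it applies again. Thus $\sum_\zeta((W_\zeta)_{kk})^{q_k}$ is a supermartingale until node $k$ is examined. By (11), $\mathbb Ea_k\le3es_k^2$. Since $1-(1-a)_+^q\le qa$, we obtain
$$\mathbb P(k\in S)\le3e\,q_ks_k^2\le9q_ks_k^2 .$$

**The margin.** Let $T=S^c$, which we may assume is nonempty. At the end, $(H_\zeta)_T\succ3\eta I$. So $\operatorname{Re}(\bar\zeta\,v^*A_Tv)<1-2\eta$ for every unit vector $v$ and every $\zeta$. Choose $\zeta$ within angle $\pi/N$ of $v^*A_Tv$. Since $\cos(\pi/N)\ge1-\pi^2h^2/72\ge1-\eta$, we get
$$\nu(A_T)\le\frac{1-2\eta}{1-\eta}\le1-\eta\le1-\frac{h^2}4 .$$
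For every $T'\subseteq T$ we have $\rho((A+E)_{T'})\le\nu(A_T)+\|E\|$. This proves Theorem 2. ∎

For Corollary 6, run the same procedure with every exponent equal to $q=\log(7n/(h\delta))$. Then $\mathbb Ea_k^q\le N(3s_k^2)^q$, so
$$\mathbb P(a_k>3es_k^2)\le Ne^{-q}\le\delta/n .$$
Drive the procedure with independent uniform variables $U_k\in[0,1]$, deleting $k$ when $U_k\le1-(1-a_k)_+^q$. With probability at least $1-\delta$, the deleted set is contained in $\{k:U_k\le9qs_k^2\}$. The latter set is the independent sample, and supersets retain the margin. ∎

### A.4 Proof of Theorem 3 (Sharpness)

Throughout, $u$ denotes the unit vector with equal positive entries.

**(a)** Let $b=h/s\le1$ and $A=(1-b)I+buu^T$. The spectral decomposition gives $s_k^2\le h^2/b^2+1/n\le2s^2$.

Suppose that $G$ has margin $h/3$ and that $T=S^c$ is nonempty. For $0<\mu<h/3$, the matrix $G(A+\mu I)$ is nonnegative. Its spectral radius is therefore at least that of its principal submatrix on $T$, which equals $1-b|S|/n+\mu$. This must be less than 1. Letting $\mu\uparrow h/3$ gives $|S|\ge sn/3$.

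**(b)** Take four blocks of $M\ge2h^{-4}$ nodes, and put
$$Z=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad B=\begin{pmatrix}Z&I_2\\I_2&Z\end{pmatrix},\qquad\Sigma=\operatorname{diag}(\sigma_a)=\operatorname{diag}(1,-1,1,-1),$$
$$A=B\otimes uu^T+\tfrac12\Sigma\otimes(I-uu^T).$$
Let $P_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$. Since $Z^2=0$, we have $\|B^m\|\le1+2m$, $\det(zI-B)=(z^2-1)^2$, and
$$(zI-B)^{-1}=\sum_\pm P_\pm\otimes\Big(\frac{I_2}{z\mp1}+\frac Z{(z\mp1)^2}\Big).$$
Thus (H) holds with $K=4/h$. Also $f_k^{-2}\le9/(h^4M)+4\le9$, so $s_k\le3h$. The same formulas give $\operatorname{adj}(I\mp B)=\pm4P_\pm\otimes Z$. Hence, for diagonal $\Delta$ with $\|\Delta\|\le1$,
$$\det(I+\Delta\mp B)=\pm2\sum_a\sigma_a\Delta_{aa}+O(\|\Delta\|^2).\tag{12}$$

Suppose that $G$ is stabilizing and treats at most a fraction $p\le1/4$ of each block. By continuity, we may assume that all gains are positive. Write $1/g_i=1+d_i$. With $\langle\cdot\rangle_a$ denoting the average over block $a$, define
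$$\varphi_a(x)=\big\langle(d_i+x)^{-1}\big\rangle_a^{-1}-x,\qquad x\in[1/2,3/2].$$
Stability gives $\det(G^{-1}\mp A)>0$. The matrix $G^{-1}\mp A$ is a perturbation of rank at most four of the positive diagonal matrix $G^{-1}\mp\frac12\Sigma\otimes I$. The determinant lemma therefore gives
$$\det(I+\Delta^\pm\mp B)>0,\qquad\Delta^\pm=\operatorname{diag}\big(\varphi_a(1\mp\sigma_a/2)\big)_a.\tag{13}$$

Put $y_i=d_i/(d_i+x)$ and $\bar y=\langle y_i\rangle_a\le p$. Then $\varphi_a(x)/x=\bar y/(1-\bar y)$, which is nonincreasing in $x$, and $0\le\varphi_a\le1/2$. Cauchy–Schwarz gives $\langle y_i^2\rangle_a\ge\bar y^2/p$. Consequently,
$$\varphi_a'(x)=\frac{\langle y_i^2\rangle_a-\bar y^2}{(1-\bar y)^2}\ge\Big(\frac1p-1\Big)\frac{\varphi_a(x)^2}{x^2}\ge\frac49\Big(\frac1p-1\Big)\varphi_a(3/2)^2 .$$
Add the two inequalities (13) and use (12):
$$0<-2\sum_a\big(\varphi_a(\tfrac32)-\varphi_a(\tfrac12)\big)+C\sum_a\varphi_a(\tfrac32)^2\le\Big(C-\frac89\Big(\frac1p-1\Big)\Big)\sum_a\varphi_a(\tfrac32)^2 .$$
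This is impossible when $p$ is a small universal constant. Hence $|S|>pn/4$.

**(c)** We embed the classical set cover gap instance [20] in the eigenvectors. Let $M=2^{m+1}$ and $\omega=e^{2\pi i/M}$. The nodes are the pairs $(y,t)\in\mathbb F_2^m\times\mathbb Z_M$, so $n=M^2/2$. Identify each $a\in\{1,\dots,2^m-1\}$ with its binary vector, and define
$$v_a(y,t)=\sqrt{2/n}\;\mathbf 1[a\cdot y=1]\;\omega^{at},\qquad A=\sum_a\big(\omega^av_av_a^*+\omega^{-a}\bar v_a\bar v_a^*\big).$$
The vectors $v_a,\bar v_a$ have distinct frequencies in $t$, so they are orthonormal. Thus $A$ is a real normal contraction. The scalar case of (10) gives, for $|z|=r$,
$$h^2\|R(z)e_k\|^2\le h^2+\frac2n\sum_{j=0}^{M-1}\frac{h^2}{|z-\omega^j|^2}\le\frac8n+\frac2n\Big(1+\frac{Mh}2\Big)\le\frac{14}n .$$
If $|S|<m$, some $a\ne0$ is orthogonal to the $y$-coordinate of every treated node. Then $v_a$ vanishes on $S$, and $GAv_a=\omega^av_a$. So $G$ is not stabilizing.

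**(d)** Let $A$ be the circulant whose $j$th Fourier mode has eigenvalue $e^{ijh}$, for $|j|\le(n-1)/2$. It is real and orthogonal. We have
$$|re^{i\theta}-e^{ijh}|^2\ge h^2+c\operatorname{dist}(\theta-jh,2\pi\mathbb Z)^2,$$
and the angles $jh$ are $h$-separated on the circle. Summing over $j$ gives $s_k^2\le C/n$.

Every diagonal entry of $A$ equals $\frac1n\sum_j\cos(jh)\ge1-n^2h^2/8$. For nonempty $T$ and $\mu\ge0$, taking the trace gives $\rho(A_T+\mu I)\ge1-n^2h^2/8+\mu$. So the margin is at most $n^2h^2/8$.

**(e)** Take $M=4^m\ge h^{-2}$ and $O=(\frac12\mathbf 1\mathbf 1^T-I_4)^{\otimes m}$. This matrix is symmetric and orthogonal, has entries $\pm M^{-1/2}$, and fixes $u$. Put
$$\tilde O=O-\Big(1-\frac{\sqrt3}2\Big)uu^T,\qquad A=2\begin{pmatrix}I&\tilde O\\-\tilde O&-I\end{pmatrix}.$$
Then $\|A\|\le4$ and $A^2=uu^T\oplus uu^T$. Hence $\rho(A)=1$, and all powers have norm at most 4. The formula $R(z)=(zI+A)(z^2I-A^2)^{-1}$ gives
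$$1/f_k\le6\big(1+M^{-1/2}/(2h)\big)\le9 .$$

Resect sets $S_1,S_2$ from the two blocks, with $0<|S_1|+|S_2|\le M$. Let $T$ be the remaining nodes, and let $P$ be the submatrix of $\tilde O$ with rows outside $S_1$ and columns outside $S_2$. Then
$$(A_T)^2=4(I-PP^T)\oplus4(I-P^TP).$$
If $|S_1|\ne|S_2|$, one of $PP^T$ and $P^TP$ is singular, so $\rho(A_T)\ge2$.

Otherwise $|S_1|=|S_2|=pM$ with $0<p\le1/2$. Choose $k\in S_1$, and let $v$ be $Oe_k$ with its entries on $S_2$ set to zero. Then $\|v\|^2=(Ov)_k=1-p$. The part of $Ov$ outside $S_1$ therefore has squared norm at most $(1-p)-(1-p)^2=p\|v\|^2$. Hence
$$\|Pv\|\le\Big(\frac1{\sqrt2}+1-\frac{\sqrt3}2\Big)\|v\|<\frac{\sqrt3}2\|v\| ,$$
and $\rho(A_T)>1$. ∎

### A.5 Proof of Theorem 4 (Converse)

Let $|z|=r$, and let $v$ be a unit vector that vanishes on $S$. The perturbation $E=(zI-A)vv^*$ gives $G(A+E)v=zv$. The margin therefore forces $\|(zI-A)v\|\ge\mu$. By the min–max principle, at most $|S|$ singular values of $zI-A$ are below $\mu$. All of them are at least $h$, so
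$$h^2\|R(z)\|_F^2\le|S|+nh^2/\mu^2 .$$

If $A$ is nonnegative, then $|R(z)|\le R(r)$ entrywise, and
$$f_k^{-2}\le\|R(r)e_k\|^2+\|R(r)^*e_k\|^2 .$$
If $A$ is symmetric, then $|z-\lambda|\ge r-|\lambda|$ for every eigenvalue $\lambda$, and
$$f_k^{-2}\le\|R(r)e_k\|^2+\|R(-r)e_k\|^2 .$$
In either case, summing over $k$ proves the inequality.

Statement 1 implies statement 2 by Theorem 2, because $s^2\log(5/s^2)\le Cs$ on $(0,1]$. Statement 2 implies statement 3 trivially. Under statement 3, the inequality gives $\frac1n\sum_ks_k^2\le2\delta+2h^2/\mu^2$ throughout the family. Let $h\to0$ and then $\delta\to0$. Cauchy–Schwarz gives statement 1. ∎

### A.6 Proofs of Lemma 5 and Corollary 7

*Proof of Lemma 5.* Only the upper bound needs proof. Rescale so that $r=1$. After transposing or negating $A$ if necessary, we may assume that $v=R(z)e_k$ has norm $1/f_k$, where $|z|=1$ and $\operatorname{Re}z\ge0$. Let $x=R(1)e_k$, which is real. If $\|x\|\ge\|v\|/4$, take $\Gamma=x/\|x\|^2$.

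Otherwise $z\ne1$. We have $Av=zv-e_k$ and $Ax=x-e_k$. Hence, for every $|\zeta|=1$,
$$A\operatorname{Re}\big(\zeta(v-x)\big)=\operatorname{Re}\big(\zeta(zv-x)\big).$$
Using $\|A\|\le1$ and expanding the squared norms gives
$$\tfrac12\operatorname{Re}\big(\zeta^2(z^2-1)v^Tv\big)=\|\operatorname{Re}(\zeta zv)\|^2-\|\operatorname{Re}(\zeta v)\|^2\le2|z-1|\,\|x\|\,\|v\| .$$
Maximizing over $\zeta$ yields $|z+1|\,|v^Tv|\le4\|x\|\|v\|$, and so $|v^Tv|\le\|v\|^2/\sqrt2$.

The least squared singular value of the real matrix $[\operatorname{Re}v,\ \operatorname{Im}v]$ is $\frac12(\|v\|^2-|v^Tv|)\ge\|v\|^2/16$. Thus $\Gamma^Tv=1$ has a real solution with $\|\Gamma\|\le4/\|v\|=4f_k$. ∎

*Proof of Corollary 7.* Since $\|\hat A\|\le1+h/2$, the estimate satisfies (H) with $K=1$. Theorem 1 gives margin $h/3$ for $\hat A$, and the triangle inequality gives margin $h/6$ for $A$.

On $|z|=r$, the resolvent $\hat R$ of $\hat A$ has norm at most $2/h$, and
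$$\hat R=\big(I+\hat R(\hat A-A)\big)R=R\big(I+(\hat A-A)\hat R\big).$$
By (1), each score of $\hat A$ is at most $\frac43$ times the corresponding score of $A$. The probability bound follows from Theorem 1. ∎
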